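# The best case of repeated bias correction for gamma kernel density estimation with a gamma start

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurate gamma kernel density estimation with a fixed number of multiplicative bias corrections can be when its gamma start is correctly specified. The start is fitted over a compact parameter set, the estimator is neither clipped nor renormalized, and the smoothing parameter lies between $1/n$ and a small constant. If the true shape $\alpha$ is below 2, the mean integrated squared error can be made $O(n^{-1})$. If $\alpha>2$, it grows exponentially in $n$, and we find the exponent. For $\alpha>2$, the smallest integrated squared error also has exact order in probability $n^{-1+(\alpha-2)/\{\alpha(4\alpha-5)\}}$ times explicit iterated logarithms, and every additional correction makes this order strictly worse. Shifting the shape of the kernel moves the threshold.

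*MSC:* 62G07; 62G20

*Keywords:* Asymmetric kernel; Bias reduction; Lower bound; Parametric start; Stable law

## 1. Introduction

This paper asks how much multiplicative bias correction ("MBC") can deliver when the parametric start is right. Let $X_1,\dots,X_n$ be drawn from a density $f$ on $\mathbb R_+$, let $g_0$ be a fitted gamma density, and let $K$ be the gamma kernel of Chen (2000) with smoothing parameter $b$. Successive corrections produce

$$g_k(x)=g_{k-1}(x)\,\frac1n\sum_{i=1}^n\frac{K(x,X_i)}{g_{k-1}(X_i)},\qquad k=1,2,\dots\tag{1}$$

Two members of this sequence are well known. First, $g_1$ is the estimator of Hjort and Glad (1995, "HG"), as adapted to asymmetric kernels by Hagmann and Scaillet (2007). Second, $g_2$ adds the correction of Jones et al. (1995). It was proposed by Jones et al. (1999, "JSH") and studied for asymmetric kernels by Hirukawa and Sakudo (2019, "HS").

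HS give a mean integrated squared error ("MISE") of order $b^4+n^{-1}b^{-1/2}$ for $g_2$, and hence the rate $n^{-8/9}$. Under correct specification their leading bias term vanishes. This suggests that a larger $b$ would improve the rate to $n^{-1}$, and that the second correction would cost at most a constant factor.

We show that the rate $n^{-1}$ is attainable for every $k$ when the true shape is $\alpha<2$, and that both suggestions fail when $\alpha>2$. Table 1 summarizes the results. The lower bounds cover all data-driven choices of $b$ between $1/n$ and a small constant, including the oracle that minimizes the integrated squared error ("ISE").

**Table 1.** Best-case behavior with Chen's kernel under Assumptions 1–3. Here $q=4\alpha-5$ and $\chi>0$ is given in Theorem 2.

| Shape | Criterion | Order |
|---|---|---|
| $\alpha<2$ | MISE, any $k$, fixed $b$ | $O(n^{-1})$ |
| $\alpha>2$ | MISE, any $k$ | $e^{\chi n+o(n)}$ |
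| $\alpha>2$ | Oracle ISE of HG, in probability | $n^{-1+(\alpha-2)/(\alpha q)}(\log n)^{-(2\alpha-1)/q}$ |
| $\alpha>2$ | Oracle ISE of JSH, in probability | $n^{-1+(\alpha-2)/(\alpha q)}(\log n)^{-2/q}(\log\log n)^{-(2\alpha-1)/q}$ |

The smallest observations receive very large weights in (1) and create a narrow error at the origin. A further correction leaves that error in place and adds a lower but wider copy of it. Because $f$ increases away from the origin, the wider copy costs more.

Several earlier contributions are related. HG warned of small denominators and suggested clipping them. Stable limits for inverse probability weighting are known in other settings (e.g., Ma and Wang, 2020). Igarashi and Kakizawa (2020) showed that a second correction inflates the variance of asymmetric kernel estimators by a constant factor. Bertin and Klutchnikoff (2011) and Ouimet (2026) proved worst-case lower bounds for uncorrected beta and gamma kernel estimators. To our knowledge, the best-case rate of (1), the loss in order from each correction, and the exponential growth of the MISE are new.

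Section 2 defines the estimators and proves the results. Section 3 draws consequences for the simulation designs of HS and for practice, and Section 4 concludes.

Throughout, $\psi=\Gamma'/\Gamma$, $\|\cdot\|$ is the norm of $L^2(\mathbb R_+)$, and $P$ and $P_n$ are the true and empirical distributions. Positive constants $C,\kappa,\gamma$ may change from line to line. They do not depend on $n$ or, unless stated otherwise, on $b$. We write $x\asymp y$ if $C^{-1}\le x/y\le C$. For a measure $\mu$ we put $K\mu(x)=\int K(x,u)\mu(du)$, and a function $\phi$ is identified with the measure $\phi(u)du$.

## 2. The MBC estimators under correct specification

### 2.1. Definition

For a fixed $c\ge1$, let

$$K(x,u)=\frac{u^{x/b+c-1}e^{-u/b}}{b^{x/b+c}\,\Gamma(x/b+c)}.$$

Chen's kernel, which HS use in their simulations, has $c=1$. Shifts of this kind appear in Igarashi and Kakizawa (2018).

Let $f(\cdot;\theta)$, $\theta=(a,\xi)$, be the gamma density with shape $a$ and mean $\xi$. The start is $g_0=f(\cdot;\hat\theta)$, where $\hat\theta=(\hat a,\hat\xi)$ maximizes the likelihood over a set $\Theta$. Fix $k\ge1$ and put $ISE_k(b)=\|g_k-f\|^2$. With $\mu_m=P_n/g_{m-1}$ and $r_m=K\mu_m$, the recursion (1) reads

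$$g_m=g_{m-1}r_m,\qquad \mu_{m+1}=\mu_m/r_m.$$

### 2.2. Assumptions and preliminary bounds

**Assumption 1.** The $X_i$ are i.i.d. with density $f(x)=x^{\alpha-1}e^{-x}/\Gamma(\alpha)$.

**Assumption 2.** $\Theta=[a_-,a_+]\times[\xi_-,\xi_+]$ with $1/2<a_-\le1$ and $\xi_->0$, and $\theta_0=(\alpha,\alpha)$ is interior to $\Theta$.

**Assumption 3.** $b\in\mathcal B_n=[1/n,b_0]$, where $b_0\in(0,1]$ is a sufficiently small constant depending on $\alpha,c,k$ and $\Theta$.

The unit scale in Assumption 1 is only a normalization. Compactness of $\Theta$ is also required by HS, and $a_->1/2$ keeps the start square integrable. The set $\mathcal B_n$ eventually contains every sequence of smoothing parameters that HS allow.

The function $\sigma(a)=\log a-\psi(a)$ is a strictly decreasing, strictly convex bijection of $(0,\infty)$. The estimate $\hat\xi$ is the projection of $\bar X$ onto $[\xi_-,\xi_+]$. The estimate $\hat a$ is the projection of $\sigma^{-1}(s+s')$ onto $[a_-,a_+]$, where

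$$s=\log\bar X-\frac1n\sum_{i=1}^n\log X_i,\qquad s'=\bar X/\hat\xi-1-\log(\bar X/\hat\xi)\ge0.\tag{2}$$

Since $X_1$ and $\log X_1$ have exponential moments, $E|\hat\theta-\theta_0|^p=O(n^{-p/2})$ for all $p>0$. Likewise, $\Pr(|\hat\theta-\theta_0|>\delta)$ is exponentially small for every $\delta>0$.

Divide $\mathbb R_+$ into the cells $I_j=(b(j-1)^2,bj^2]$, $j\ge1$. Put

$$D_x=\min(x,\sqrt{bx})\,\partial_x,\qquad \omega(u)=\min(1,u/b)^{c-1}.$$

Let $H\le n$ be the number of dyadic intervals $(2^{-l-1}b,2^{-l}b]$, $l\ge0$, that contain an observation.

**Lemma 1.** *(a) For $x\in I_i$, $u\in I_j$ and $p,p'\in\{0,1\}$,*

$$|D_x^pD_u^{p'}K(x,u)|\le C\omega(u)|I_j|^{-1}e^{-\kappa(i-j)^2}.$$

*The kernels of the iterates $K^m$, $m\le k$, satisfy the same bound.*

*(b) For every sample and every $m\ge2$, we have $\mu_m(I_j)\le C|I_j|$ for $j\ge2$ and $\int_{I_1}\omega\,d\mu_m\le CbH$. Consequently, $r_m\le C\{1+He^{-\kappa(i-1)^2}\}$ on $I_i$.*

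**Proof.** Write $t=x/b$, $v=u/b$ and $\tau=t+c-1$. Stirling's formula gives

$$bK(x,u)\asymp(1+\tau)^{-1/2}e^{-\Delta},\qquad(\sqrt v-\sqrt\tau)^2\le\Delta:=v-\tau+\tau\log\frac\tau v\le\frac{(v-\tau)^2}{v}.\tag{3}$$

Moreover, $\partial_v\log K=\tau/v-1$, $\partial_t\log K=\log v-\psi(t+c)$ and $\partial_t\partial_v\log K=1/v$. For $j\ge2$, the corresponding $D$-derivatives of $\log K$ are at most $C(1+|i-j|)^2$ in absolute value, so (3) gives (a). For $j=1$, use $bK\le v^{t+c-1}/\Gamma(t+c)$, $t|\log v|v^t\le1$ and $1/\Gamma(t+c)\le Ce^{-t}$. Summing over intermediate cells gives the bound for $K^m$.

By (3), $K\ge C^{-1}|I_j|^{-1}$ on $I_j\times I_j$ for $j\ge2$. Hence $r_{m-1}\ge C^{-1}\mu_{m-1}(I_j)/|I_j|$ on $I_j$, and $\mu_m(I_j)\le C|I_j|$. Similarly, $K(x,u)\ge C^{-1}\omega(u)/b$ when $x$ and $u$ lie in the same dyadic interval $J\subset I_1$. Thus $\int_J\omega\,d\mu_m\le Cb$. The last assertion follows from (a). ∎

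### 2.3. The smallest integrated squared error

Suppose that $\alpha>2c$, and put $q=4\alpha-4c-1$. Define

$$l_1=\frac{2\alpha-1}{\alpha q}\log n,\qquad l_{m+1}=\log l_m,\qquad\rho_{n,k}=\frac1n\left\{\frac{n^{1-2c/\alpha}}{(l_1\cdots l_{k-1})^{2c}\,l_k^{2\alpha-1}}\right\}^{1/q},$$

where an empty product equals one. The constants are

$$R_k=\sum_{l,m=1}^k\frac{(-1)^{l+m}\binom kl\binom km}{\sqrt{2\pi(l+m)}},\qquad V_k=R_k\frac{\Gamma(\alpha-1/2)}{\Gamma(\alpha)},\qquad W=\frac{\Gamma(2\alpha-1)}{2^{2\alpha-1}\Gamma(\alpha)^2\Gamma(c)^2}.$$

If $\varphi_m$ is the $N(0,m)$ density, then $R_k$ is the integral of the square of $\sum_{m=1}^k(-1)^{m-1}\binom km\varphi_m$. In particular, $R_k>0$.

Let $\{z_i\}$ be a Poisson process on $\mathbb R_+$ with intensity $z^{\alpha-1}/\Gamma(\alpha)$, and put

$$S=\lim_{T\to\infty}\Big\{\Gamma(\alpha)\sum_{z_i\le T}z_i^{c-\alpha}-T^c/c\Big\}.$$

This is a centered stable variable of index $\alpha/(\alpha-c)\in(1,2)$, so $S\ne0$ almost surely.

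**Theorem 1.** *If Assumptions 1–3 hold and $\alpha>2c$, then*

$$\rho_{n,k}^{-1}\inf_{b\in\mathcal B_n}ISE_k(b)\ \xrightarrow{d}\ q\left(\frac{V_k}{q-1}\right)^{1-1/q}(WS^2)^{1/q}.$$

*The convergence holds jointly for finitely many $k$, with the same $S$.*

**Proof.** Put

$$N=nb^\alpha,\qquad A=n^{-1}b^{-1/2},\qquad B_0=b^{2\alpha-1}N^{-2c/\alpha},\qquad\beta_*=\frac{2(\alpha-2c)}{\alpha q}.$$

Then $0<\beta_*<1/(2\alpha)$ and

$$B_0/A=(bn^{\beta_*})^{q/2},\qquad A+B_0\ge n^{-1+\beta_*/2}.\tag{4}$$

Write $x\preceq y$ if $x\le(n^b\log n)^Cy$ with $C$ free of $b_0$. Only finitely many such constants occur, and $b_0$ is chosen last. Any factor $n^{-\gamma}$ with $\gamma$ free of $b_0$ therefore absorbs this loss.

*Step 1: A discrepancy bound.* Let $\mu=P_n/f$, $\nu(du)=\mu(du)-du$ and $u_n=n^{-1/\alpha}/\log n$. We work on the event that all observations lie in $[u_n,2\log n]$, that $|\hat\theta-\theta_0|\le n^{-1/2}\log n$, and that

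$$|P_n(J)-P(J)|\le(\log n)^2\big\{\sqrt{P(J)/n}+1/n\big\}\quad\text{for all intervals }J.\tag{5}$$

This event does not involve $b$, and its probability tends to one. For (5), apply Bernstein's inequality to the $O(n^2)$ intervals whose endpoints are quantiles of order $i/n$.

We treat two cases together:

- **(I)** $n^{-1/(2\alpha)}\le b\le b_0$, with $\Omega_0=(0,0.7\log n]$ and $\Omega_k=(0,0.6\log n]$.
- **(II)** $1/n\le b\le n^{-1/(2\alpha)}$, with $\Omega_0=[1/2,3]$ and $\Omega_k=[1,2]$.

In each case, interpolate $\Omega_0\supset\Omega_1\supset\dots\supset\Omega_k$ with equally spaced endpoints. Define

$$\eta_j=\{nP(I_j)\}^{-1/2}+N^{-c/\alpha}e^{-j},\qquad[\phi]_j=\sup_{I_j}(|\phi|+|D\phi|).$$

On cells meeting $\Omega_0$ we have $n^{-1/2}\le\eta_j\le n^{-\gamma}$. In case (II), $\eta_j^2\asymp A$ on these cells.

Note that $P(I_j)=b^\alpha j^{2\alpha-1}e^{-bj^2+O(1+bj)}$. Also, for any fixed $\kappa'>0$,

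$$b|i^2-j^2|\le\kappa'(i-j)^2+Cb\log n\quad\text{whenever }bi^2,\,bj^2=O(\log n).\tag{6}$$

Hence $\sum_je^{-\kappa(i-j)^2}\eta_j^p\preceq\eta_i^p$ for $0\le p\le3$, where both indices range over cells meeting $\Omega_0$.

On such a cell, we claim that $|\phi|+|D\phi|\le\omega$ implies $|\int_{I_j}\phi\,d\nu|\preceq\eta_j|I_j|$. For $j\ge2$, the supremum and the variation of $\phi/f$ on $I_j$ are $\preceq|I_j|/P(I_j)$. Integration by parts and (5) then give the claim.

For $j=1$, the interval $(0,u_n)$ contains no data and contributes at most $b(u_n/b)^c\le bN^{-c/\alpha}$. The rest of $I_1$ is covered by $O(\log n)$ intervals $[y,2y]$ with $y\ge u_n$. Since $c<\alpha/2$, each contributes

$$\preceq(y/b)^{c-1}y^{1-\alpha}\sqrt{y^\alpha/n}=bN^{-c/\alpha}(n^{1/\alpha}y)^{c-\alpha/2}\preceq bN^{-c/\alpha}.\tag{7}$$

This proves the claim.

Now let $\phi$ be supported on cells meeting $\Omega_0$, with $[\phi]_j\preceq\eta_j^p$ for some $p\in\{0,1,2\}$. The claim and Lemma 1(a) give, on these cells,

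$$[K\phi]_i\preceq\eta_i^p,\qquad[K(\phi\nu)]_i\preceq\eta_i^{p+1}.\tag{8}$$

*Step 2: Linearization.* Let $h_0=g_0/f$ on $[u_n,2\log n]$, extended continuously by constants, and let $h_m=h_0r_1\cdots r_m$. Then $\mu_m=\mu/h_{m-1}$. Define

$$w_0=h_0-1,\qquad w_m=K\nu+w_{m-1}-Kw_{m-1}.$$

We show by induction that, on cells meeting $\Omega_m$,

$$[w_m]_j\preceq\eta_j,\qquad[h_m-1-w_m]_j\preceq\eta_j^2.\tag{9}$$

For $m=0$, this follows from $[w_0]_j\preceq n^{-1/2}$.

Assume (9) for $m-1$. Then $1/h_{m-1}=1-w_{m-1}+\phi$ with $[\phi]_j\preceq\eta_j^2$ on cells meeting $\Omega_{m-1}$. Insert this into $r_m=K(\mu/h_{m-1})$ and apply (8). On cells meeting $\Omega_m$ we obtain

$$[r_m-1-K\nu+Kw_{m-1}]_i\preceq\eta_i^2,\qquad[K\nu]_i+[Kw_{m-1}]_i\preceq\eta_i.$$

Here the cells $I_j$ that miss $\Omega_{m-1}$ contribute only $O(1/n)$. Indeed, they satisfy $(i-j)^2\ge C^{-1}b_0^{-1}\log n$, while the masses of $\mu$ and $\mu_1$ and the supremum of $|w_{m-1}|$ are at most $n^C$. For $m\ge2$, the measure $\mu_m$ is controlled by Lemma 1(b). Multiplying $r_m$ by $h_{m-1}$ proves (9).

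Let

$$G=\mathrm{Id}-(\mathrm{Id}-K)^k=\sum_{m=1}^k(-1)^{m-1}\binom kmK^m.$$

Then $w_k=G\nu+(\mathrm{Id}-K)^kw_0$, and the last term is $\preceq n^{-1/2}$ uniformly. To integrate (9), we use

$$\frac{f(x)^2}{nP(I_j)}\preceq Af(x)x^{-1/2}\quad(x\in I_j\cap\Omega_0),\qquad\sum_je^{-2j}\int_{I_j}f^2\le Cb^{2\alpha-1}.\tag{10}$$

On $\Omega_k$ we have $g_k=fh_k$, except on $(0,u_n)$. That interval contributes at most $C\int_0^{u_n}(g_0^2+f^2)\preceq1/n$.

It remains to bound the tail in case (I). For $x>0.6\log n$, Lemma 1(b) gives $g_k\le Cg_1$. Since $r_1\le n^C$, the range $x>C_1\log n$ contributes $O(1/n)$ if $C_1$ is large. For $0.6\log n<x\le C_1\log n$, observations below $0.59\log n$ contribute $O(1/n)$ to $g_1(x)$. On the remaining cells, (5) gives $P_n(I_j)/|I_j|\preceq n^{-0.59}$. Thus $g_1(x)\preceq n^{-0.59}$ by Lemma 1(a) and (6), and the whole tail contributes $O(1/n)$ to the ISE.

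In view of (4), we have proved

$$\begin{aligned}\big|ISE_k(b)^{1/2}-\|\mathbf 1_{\Omega_k}fG\nu\|\big|&\le n^{-\gamma}(A+B_0)^{1/2}&&\text{in case (I)},\\ ISE_k(b)^{1/2}&\ge\|\mathbf 1_{[1,2]}fG\nu\|-n^{-\gamma}A^{1/2}&&\text{in case (II)}.\end{aligned}\tag{11}$$

*Step 3: The smallest observations.* Consider case (I). Let $T=n^\epsilon$ for a small fixed $\epsilon>0$, and let $\nu'$ be the restriction of $\nu$ to $(0,Tn^{-1/\alpha}]$. Let $M$ be the image of $n^{c/\alpha}u^{c-1}\nu'(du)$ under $z=n^{1/\alpha}u$. This random measure is centered and does not depend on $b$. It satisfies

$$E|M|(dz)\le2z^{c-1}dz,\qquad\mathrm{Var}\int\phi\,dM\le C\int\phi(z)^2z^{2c-1-\alpha}dz.\tag{12}$$

Put $S_n=M((0,T])$. The points $n^{1/\alpha}X_i$ converge on bounded intervals to the Poisson process $\{z_i\}$. By (12), the part of $S_n$ beyond a fixed $T_0$ has variance at most $CT_0^{2c-\alpha}$. Hence $S_n\to S$ in distribution.

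With $\Lambda=\log(bn^{1/\alpha})\ge(\log n)/(2\alpha)$, we have the identity

$$K\nu'(bt)=\frac{N^{-c/\alpha}e^{-\Lambda t}}{\Gamma(t+c)}\int_0^Tz^t\exp(-ze^{-\Lambda})\,M(dz).$$

Let $t_0=(\alpha-2c)/4$. The derivative of $t\mapsto\int z^t\,dM$ is $O_p(1)$ in $L^2[0,t_0]$. This follows from the first bound in (12) for $z\le1$ and the second for $z>1$. For $t\le t_0$, the integral in the identity therefore equals

$$S_n+O_p(1)\sqrt t+O_p(T^{1+t_0+c}e^{-\Lambda}).$$

For $t>t_0$ it is at most $O_p(1)T^{t+c}$ in absolute value. If $\epsilon$ is small enough, it follows that

$$K\nu'(bt)=\frac{N^{-c/\alpha}}{\Gamma(c)}\big\{S_ne^{-\Lambda t}+o_p(1)e^{-\Lambda t/2}\big\}\tag{13}$$

uniformly in $t\ge0$ and $b$.

The gamma kernel maps exponentials to exponentials:

$$\int_0^\infty K(bt,u)e^{-\lambda u/b}du=(1+\lambda)^{-c}e^{-t\log(1+\lambda)}.\tag{14}$$

Put $\Lambda_1=\Lambda$ and $\Lambda_{m+1}=\log(1+\Lambda_m)$. By (14),

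$$\big\|fK^{m-1}(e^{-\Lambda\,\cdot/b})\big\|^2=\frac{\Gamma(2\alpha-1)}{\Gamma(\alpha)^2}\left\{\frac b{2(\Lambda_m+b)}\right\}^{2\alpha-1}\prod_{l<m}(1+\Lambda_l)^{-2c}.$$

Passing from $m$ to $m+1$ multiplies this quantity by a factor asymptotic to $\Lambda_m^{2\alpha-1-2c}/\Lambda_{m+1}^{2\alpha-1}$, which diverges. The term $m=k$ of $G$ is thus dominant. Replacing $\Lambda$ by $\Lambda/2$ changes each norm by a bounded factor, so positivity of $K$ controls the remainder in (13). We conclude that, uniformly in case (I),

$$\|fG\nu'\|^2=\{S_n^2+o_p(1)\}B,\qquad B:=\frac{WB_0}{(\Lambda_1\cdots\Lambda_{k-1})^{2c}\Lambda_k^{2\alpha-1}}.\tag{15}$$

Since $\Lambda_k\to\infty$, the range $x>b$ contributes only $o_p(B)$.

*Step 4: The interior.* Let $Q$ be either $[1,2]$ or $Q_n=[e^{-\sqrt{\log n}},\sqrt{\log n}]$. We show that, uniformly in $1/n\le b\le n^{-\beta_*/2}$,

$$\|\mathbf 1_QfG\nu\|^2=\Big\{R_k\int_Qf(x)x^{-1/2}dx+o_p(1)\Big\}A.\tag{16}$$

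Obtain $Q^+$ by halving the left endpoint of $Q$ and doubling the right one. By Lemma 1(a), restricting $\nu$ to $Q^+$ changes $G\nu$ on $Q$ by $O(1/n)$. It then suffices to study $Y=\|n^{-1}\sum_i(\zeta_i-E\zeta_i)\|$, where

$$\zeta_i(x)=\mathbf 1_Q(x)\mathbf 1_{Q^+}(X_i)f(x)G(x,X_i)/f(X_i).$$

As $x/b\to\infty$, Stirling's formula gives $\sqrt{bx}\,K^m(x,x+z\sqrt{bx})\to\varphi_m(z)$, with tails controlled by Lemma 1(a). Moreover, $\log f$ varies by $o(1)$ across each cell meeting $Q^+$. Therefore

$$\int_{Q^+}\frac{G(x,u)^2}{f(u)}du\sim\frac{R_k}{f(x)\sqrt{bx}}$$

uniformly on $Q$. This gives the right side of (16) for $EY^2$.

We use the following form of the inequality of Talagrand (1996). Suppose that $\|\zeta_i-E\zeta_i\|\le U$ and that $\mathrm{Var}\langle\zeta_i,\phi\rangle\le\Sigma$ whenever $\|\phi\|\le1$. Then, for every $z>0$,

$$\Pr\Big(|Y-EY|>C\big\{\sqrt{z(\Sigma+U\,EY)/n}+Uz/n\big\}\Big)\le Ce^{-z}.$$

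By Lemma 1(a), we may take $U=n^{o(1)}b^{-1/4}$. The same lemma bounds $\int|G|\,dx$ and $\int|G|\,du$, so $G$ is bounded on $L^2$ and we may take $\Sigma=n^{o(1)}$.

Integrating the tail gives $\mathrm{Var}\,Y=o(A)$. Taking $z=(\log n)^2$ gives $|Y-EY|=o(A^{1/2})$ simultaneously on any grid of polynomially many values of $b$, with probability tending to one. Finally, $bG(x,u)$ depends only on $(x/b,u/b)$, so Lemma 1(a) yields $|\partial_bG|\le n^C$ on $Q\times Q^+$. A sufficiently fine grid proves (16).

*Step 5: Minimization.* In case (I), put $\nu''=\nu-\nu'$. Repeat Step 1 with $G$ in place of $K$ and with $n^{1/\alpha}y\ge T$ in (7). Together with (10), this gives

$$\|\mathbf 1_FfG\nu''\|^2\preceq A\int_Ff(x)x^{-1/2}dx+T^{2c-\alpha}B_0\qquad(F\subset\Omega_k).\tag{17}$$

If $b>n^{-\beta_*/2}$, then (4) shows that the left side is $o(B)$ for $F=\Omega_k$, and that $A=o(B)$.

If $b\le n^{-\beta_*/2}$, the loss in $\preceq$ is only a power of $\log n$. The left side of (17) is then $o(A+B)$ for $F=\Omega_k\setminus Q_n$. We use (15) on this set and (16) on $Q_n$.

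Since $1/S_n=O_p(1)$, (11) now gives, uniformly in case (I),

$$ISE_k(b)=\{1+o_p(1)\}(V_kA+S_n^2B).\tag{18}$$

Throughout case (I) we have $\Lambda_m\asymp l_m$. Hence the right side of (18) is minimized at $b=n^{-\beta_*+o_p(1)}$, where $\Lambda_m/l_m\to1$ in probability. For $x,y>0$,

$$\min_{b>0}\{xb^{-1/2}+yb^{(q-1)/2}\}=q\{x/(q-1)\}^{1-1/q}y^{1/q}.$$

This yields the stated limit for the infimum over case (I).

In case (II), (11) and (16) give $ISE_k(b)\ge C^{-1}n^{-1+1/(4\alpha)}$ uniformly, with probability tending to one. This is of larger order than $\rho_{n,k}=n^{-1+\beta_*/2+o(1)}$. Joint convergence holds because $S_n$ does not depend on $k$. ∎

Three comments follow. First, every correction costs an unbounded factor:

$$\frac{\inf_{\mathcal B_n}ISE_{k+1}}{\inf_{\mathcal B_n}ISE_k}=\{1+o_p(1)\}\left(\frac{R_{k+1}}{R_k}\right)^{1-1/q}\left(\frac{l_k^{2\alpha-1-2c}}{l_{k+1}^{2\alpha-1}}\right)^{1/q}\xrightarrow{p}\infty.$$

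For $c=1$ and $\alpha=3$, the oracle order is $n^{-20/21}(\log n)^{-5/7}$ for HG. For JSH it is $n^{-20/21}(\log n)^{-2/7}(\log\log n)^{-5/7}$.

Second, the interior term in (18) changes only by a constant factor. The ratio $R_2/R_1\approx1.44$ is the known variance inflation of a twiced kernel (Jones et al., 1999; Igarashi and Kakizawa, 2020). The loss in order comes entirely from (14).

Third, the polynomial loss is small. For $c=1$, its exponent $(\alpha-2)/\{\alpha(4\alpha-5)\}$ is always below $0.05$. The loss in expectation is far larger, as we show next.

### 2.4. The mean integrated squared error

**Theorem 2.** *Suppose that Assumptions 1–3 hold.*

*(i) If $\alpha>2c$, then*

$$\lim_{n\to\infty}\frac1n\log E\inf_{b\in\mathcal B_n}ISE_k(b)=\lim_{n\to\infty}\frac1n\log E\sup_{b\in\mathcal B_n}ISE_k(b)=\chi,$$

*where*

$$\chi=\max_{c+\alpha/2\le a\le a_+}\int_\alpha^{2a-2c}\{\sigma(a)-\sigma(v)\}\,dv>0.$$

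*(ii) If $\alpha<2c$, then $E\,ISE_k(b)=O(n^{-1})$ for every fixed $b\in(0,b_0]$.*

**Proof.** *Step 1: A pathwise lower bound.* Fix $y,\delta>0$. Suppose that $\hat a\ge c+\delta$ and that the smallest observation $u$ lies in $[e^{-ny},2e^{-ny}]$. For large $n$, the function

$$z\mapsto K(u,z)/g_0(z)\ \propto\ z^{u/b+c-\hat a}\exp\{-(1/b-\hat a/\hat\xi)z\}$$

is decreasing. Hence $g_1(u)\le K(u,u)$, and Lemma 1(b) gives $g_{m-1}(u)\le n^CK(u,u)$ for $2\le m\le k$.

For $x\in[b/n,2b/n]$ we have $K(x,u)\asymp K(u,u)\asymp b^{-1}(u/b)^{c-1}$. Keeping only the observation $u$ in (1) gives $g_1(x)\ge n^{-C}u^{c-\hat a}$, and $r_m(x)\ge n^{-C}$ for $2\le m\le k$. Thus

$$\inf_{b\in\mathcal B_n}\|g_k\|^2\ge n^{-C}u^{-2(\hat a-c)}.\tag{19}$$

*Step 2: A pathwise upper bound.* Lemma 1(b) gives $g_k\le(Cn)^{k-1}g_1$. For $u\le1$, Lemma 1(a) gives

$$\|g_0K(\cdot,u)\|/g_0(u)\le Cb^{-c}u^{c-\hat a}.$$

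For $u>1$, the left side is at most $Cb^{-1}e^{u/4}$. To see this, choose $\delta\le1/2$ with $\delta a_+/\xi_-\le1/4$. On $x\ge(1-\delta)u$, use $K\le C/b$. On the complement, use $K\le Cb^{-1}e^{-\kappa\delta^2u/b}$ and the smallness of $b_0$. Therefore

$$\sup_{b\in\mathcal B_n}\|g_k\|^2\le n^C\sum_{i=1}^n\big\{X_i^{-2(\hat a-c)}\mathbf 1(X_i\le1)+e^{X_i/2}\big\}.\tag{20}$$

*Step 3: An exponential bound.* Fix $a>c$ and $\delta>0$, and put $\varrho=2(a+\delta-c)$. Choose any $a'>\max(\alpha,\varrho)$. By (2), $\hat a\ge a$ implies $s\le\sigma(a)$.

The vector $(X_i/\sum_jX_j)_i$ is Dirichlet and is independent of $\sum_jX_j$. Consequently,

$$E\big[X_1^{-\varrho}e^{-n(a'-\alpha)s}\big]=n^{n(a'-\alpha)}\frac{\Gamma(n\alpha-\varrho)\Gamma(a')^{n-1}\Gamma(a'-\varrho)}{\Gamma(na'-\varrho)\Gamma(\alpha)^n}.$$

By Stirling's formula, this equals $\exp\{-n\int_\alpha^{a'}\sigma(v)dv+O(\log n)\}$. It follows that

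$$E\big[X_1^{-2(\hat a-c)};\,X_1\le1,\ a\le\hat a\le a+\delta\big]\le n^C\exp\Big[n\int_\alpha^{a'}\{\sigma(a)-\sigma(v)\}dv\Big].\tag{21}$$

*Step 4: Proof of (i).* The choice $a=\alpha$ shows that $\chi>0$.

On $\{\hat a\le c+\alpha/2-\delta\}$, the expectation of (20) is at most polynomial in $n$. Cover the remaining values of $\hat a$ by finitely many intervals $[a,a+\delta]$, and apply (21) with $a'=2a-2c+3\delta$. Letting $\delta\downarrow0$ gives the upper bound $\chi$.

For the lower bound, fix $a\in(c+\alpha/2,a_+)$. Put $a'=2a-2c>a$ and $y=\sigma(a)-\sigma(a')>0$. Consider the following two independent events.

- The first is $X_1\in[e^{-ny},2e^{-ny}]$. It has probability $e^{-n\alpha y+O(1)}$.
- The second is that $X_2,\dots,X_n$ exceed $2e^{-ny}$, and that their averages of $X$ and $\log X$ lie within $n^{-1/3}$ of the means under $f(\cdot;(a',\alpha))$.

The second event has probability tending to one under $f(\cdot;(a',\alpha))$. By a change of measure, its probability under $f$ is

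$$\exp\Big[-n\int_\alpha^{a'}\{\sigma(v)-\sigma(a')\}dv+o(n)\Big],$$

the integral being the Kullback–Leibler divergence between the two gamma laws.

On the intersection of the two events, $\bar X\to\alpha$ and $s\to\sigma(a')+y=\sigma(a)$. Thus $\hat a\to a$, and (19) gives $\inf_bISE_k(b)\ge e^{na'y-o(n)}$. The three exponents add up to $\int_\alpha^{a'}\{\sigma(a)-\sigma(v)\}dv$. Taking the supremum over $a$ proves (i).

*Step 5: Proof of (ii).* Constants may now depend on $b$. Let $\mathcal G=\{|\hat\theta-\theta_0|\le\delta\}$ with $\delta$ small, and in particular $\delta<c-\alpha/2$.

We first bound the contribution of $\mathcal G^c$. Choose $a_1$ with $\max(c,\alpha)<a_1<c+\alpha/2$. For $a\ge a_1$, apply (21) with $a'=2a-\alpha$. The exponent is negative because $\sigma$ is strictly convex and $a$ is the midpoint of $[\alpha,a']$. On $\{\hat a\le a_1\}$, the first term in braces in (20) is at most $X_i^{-2(a_1-c)}$. This variable and $e^{X_i/2}$ have moments of some order above one. By Hölder's inequality, $E[ISE_k;\mathcal G^c]$ is therefore exponentially small.

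Next, let $\varepsilon_j=\sup_{I_j}|r_1-1|$ and fix $p>2$ close to 2. We claim that

$$\{E[\varepsilon_j^p;\mathcal G]\}^{1/p}\le Cn^{-1/2}e^{0.6bj^2}.\tag{22}$$

Write $r_1(x)=P_n\phi_{x,\hat\theta}$, where $\phi_{x,\theta}(u)=K(x,u)/f(u;\theta)$. For $x\in I_j$ and $|\theta-\theta_0|\le\delta$, this function and its derivatives in $(x,\theta)$ up to order two have $L^p(P)$ norms at most $Ce^{0.59bj^2}$. Indeed, differentiation introduces only factors of polynomial growth in $x$, $u$ and $|\log u|$. Integrability at zero follows from $p(\alpha+\delta-c)<\alpha$. For large $u$, Lemma 1(a) applies, and the resulting coefficient of $bj^2$ tends to $1/2$ as $p\downarrow2$ and $\delta,b_0\downarrow0$.

The inequality $E|(P_n-P)\phi|^p\le Cn^{-p/2}P|\phi|^p$ and the Sobolev embedding $W^{2,p}\subset L^\infty$ in dimension three now bound the supremum of the centered process over $(x,\theta)$. Moreover, $P\phi_{x,\theta_0}=1$, so $|P\phi_{x,\theta}-1|\le C|\theta-\theta_0|e^{0.6bj^2}$. This proves (22).

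Put

$$H_*=1+\max_{2\le m\le k}b^{-1}\int_{I_1}\omega\,d\mu_m,\qquad\bar\varepsilon_i=\sum_je^{-\kappa(i-j)^2}\varepsilon_j,$$

with $\kappa$ small, and with $H_*=1$ if $k=1$. The identity $r_{m+1}-r_m=K\{(1-r_m)\mu_{m+1}\}$ and Lemma 1 give $|r_m-1|\le CH_*^k\bar\varepsilon_i$ on $I_i$ for $m\le k$. Since $r_m\le CH_*$ for $m\ge2$, telescoping the product yields

$$|g_k-g_0|\le CH_*^{2k}\,\bar\varepsilon_i\,g_0\quad\text{on }I_i.\tag{23}$$

We always have $H_*\le C(1+H)$. Each moment of $H$ is bounded by a power of $\log n$, because $H\le1+|\log_2(b/\min_iX_i)|$. Also, $b^{-1}\int_{I_1}\omega\,d\mu_m\le Cr_m(0)$, so $H_*\le C$ unless $(1+H)^k\bar\varepsilon_1>1$. By (22), the intersection of this exceptional event with $\mathcal G$ has polynomially small probability. Every moment of $H_*\mathbf 1_{\mathcal G}$ is thus bounded in $n$.

Hölder's inequality and (22) now give

$$E[H_*^{4k}\bar\varepsilon_i^2;\mathcal G]\le Cn^{-1}e^{1.4bi^2}.$$

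On $\mathcal G$ we have $\int_{I_i}g_0^2\le Ce^{-1.5bi^2}$. Squaring (23), integrating and summing over $i$ gives $E[\|g_k-g_0\|^2;\mathcal G]=O(1/n)$. Finally, $\theta\mapsto f(\cdot;\theta)$ is Lipschitz from $\Theta$ into $L^2$, so $E\|g_0-f\|^2=O(1/n)$. ∎

For $c=1$ and $\alpha>2$, the density $f$ satisfies the assumptions of HS, and both expectations in their MISE expansion are finite. Theorem 2(i) shows that this expansion fails by an exponential factor. For example, $\chi>0.025$ when $\alpha=3$. The failure comes from a shrinking neighborhood of the origin, which expansions at a fixed design point do not detect.

## 3. Implications

### 3.1. Misspecified designs

The pathwise bound (19) does not use Assumption 1. It therefore extends to misspecified starts.

**Corollary 1.** *Let the $X_i$ be i.i.d. with a density $f\in L^2$ such that $E(X_1+|\log X_1|)<\infty$ and $f(u)\ge C^{-1}u^{\beta-1}$ near zero for some $\beta>0$. Define $\alpha_0$ by $\sigma(\alpha_0)=\log EX_1-E\log X_1$. Suppose that Assumptions 2 and 3 hold with $\theta_0=(\alpha_0,EX_1)$. If $\alpha_0>c+\beta/2$, then $E\inf_{b\in\mathcal B_n}ISE_k(b)\ge e^{\gamma n}$ for some $\gamma>0$ and all large $n$.*

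**Proof.** Choose $y>0$ so small that $a=\sigma^{-1}\{\sigma(\alpha_0)+y\}$ exceeds $c+\beta/2$. The event $X_1\in[e^{-ny},2e^{-ny}]$ has probability at least $C^{-1}e^{-n\beta y}$. Conditionally on it, $X_1$ is the smallest observation with probability tending to one, and $\hat a\to a$ in probability. By (19), the expectation is at least $\exp\{ny(2a-2c-\beta)-o(n)\}$. ∎

Table 2 checks the condition, in the equivalent form $\sigma(\alpha_0)<\sigma(1+\beta/2)$, for two of the four simulation designs of HS. Under Assumptions 2 and 3, both HG and JSH have exponentially growing MISE in these designs.

**Table 2.** Designs covered by Corollary 1 with $c=1$.

| Design | $f(x)\propto$ | $\beta$ | $\sigma(\alpha_0)$ | $\sigma(1+\beta/2)$ |
|---|---|---|---|---|
| Weibull | $x^{0.5}\exp\{-(x/1.5)^{1.5}\}$ | 1.5 | 0.28 | 0.31 |
| Generalized gamma | $x\exp\{-(x/2)^{2.5}\}$ | 2 | 0.15 | 0.27 |

### 3.2. Guidance for practitioners

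The results are asymptotic, and we report no simulations. The iterated logarithms in Theorem 1 make convergence slow, and the events behind Theorem 2(i) are rare. With these qualifications, we suggest the following.

1. A good gamma fit does not make the corrections harmless. With Chen's kernel and a shape above 2, a second correction worsens the best attainable order of the ISE.
2. Monte Carlo averages of the ISE can miss the events that determine the MISE, so quantiles should be reported as well.
3. Choosing $c\ge a_+/2$ places every interior point of $\Theta$ under Theorem 2(ii). This restores the parametric best-case rate for any fixed number of corrections. The effect of the shift on the bias under misspecification is not studied here.

## 4. Conclusion

This paper has determined the best-case behavior of repeated MBC with a gamma kernel and a gamma start, for smoothing parameters in $[1/n,b_0]$. Below the threshold $\alpha=2c$, the parametric MISE rate is attainable. Above it, the MISE grows exponentially, the oracle ISE converges at a slower than parametric rate, and each additional correction slows that rate further. The boundary case $\alpha=2c$, smoothing parameters outside this range, and clipped or renormalized estimators are not covered.
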